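\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\begin{frontmatter}

\title{Tight lower bounds for black-box sampling of isotropic log-concave
distributions using complex Gaussian smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The best samplers that see a log-concave target only through function values or
membership queries use about $d^2$ queries per sample, even after the target has
been rounded and a warm start has been found. We prove that no algorithm can do
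better. Sampling a nearly isotropic convex body from a warm start requires
$\widetilde\Omega(d^2)$ membership queries, so the ball walk rate is optimal. For
an $L$-Lipschitz convex potential regularized by $\lambda\|x\|^2/2$, it requires
$\widetilde\Omega(\min\{L^2/\lambda,d^2\})$ exact function values, which is optimal
for $L^2/\lambda\le d^2$. The same bounds hold for drawing one fresh sample after
polynomially many free queries and free exact samples. The proof smooths the
sampler's posterior beliefs with complex Gaussian noise, which has no bias.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Many computations in Bayesian statistics, privacy and geometry ask for samples from
\begin{equation}\label{eq:target}
\pi(x)\propto\exp\Big(-U(x)-\frac{\lambda}{2}\|x\|^2\Big),\qquad x\in\R^d,
\end{equation}
where $U$ is convex, need not be smooth, and can only be evaluated. The uniform
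distribution on a convex body with a membership oracle is a limiting case. Doan,
Dang and Nguyen \cite{DDN}, building on \cite{CDJB}, analysed a Langevin algorithm
driven by $p$-generalized Gaussian smoothing of function values. They left open the
best dependence on $d$ and $\lambda$. It is now known that
$\widetilde O(L^2/\lambda)$ values suffice when $U$ is $L$-Lipschitz \cite{GLL};
see \cite{CCDR} for weakly smooth potentials. For an isotropic convex body and a
warm start, the ball walk \cite{KLS} and In-and-Out \cite{KVZ} use
$\widetilde O(d^2)$ queries, given the isoperimetric bound of \cite{Klartag}.

Lower bounds for all algorithms are more recent. There are bounds for noisy values
\cite{GLL} and for Gaussians with unknown covariance \cite{CDLLN}. Following work on
optimization with exact values \cite{Kerger,ZZQL}, Vempala \cite{Vempala} proved a
nearly quadratic bound for linear optimization over a convex body and, by the same
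construction, for uniform sampling. The oracle cost of rounding is studied in
\cite{LPST}. These results concern a target about which nothing has been computed
yet. They leave open whether the quadratic cost is paid once, for locating and
rounding the target, or again for every sample. For well-conditioned smooth targets
there are first-order lower bounds \cite{ZS,ZW}, but these are subpolynomial in $d$.
To our knowledge, no superlinear bound was known for an isotropic target with a warm
start.

In this paper we show that the quadratic cost is paid for every sample. The hard
target is a random body with superpolynomially many facets. A new sample must avoid
about $d$ constraints that a random point would violate. We prove that a sampler
gains almost nothing from constraints about which it knows little, however many of
them it has examined. Hence about $d$ constraints must each be measured about $d$
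times. The difficulty is that the output is chosen after the answers are seen, and a
union bound over outputs is too expensive. Smoothing replaces the union bound. At
the radius we need, real Gaussian noise is longer than the point it perturbs and
causes a large bias, so we use complex noise instead.

The random body is of the type studied by Nazarov \cite{Nazarov}. Replacing a union
bound by a Gaussian perturbation is the PAC-Bayesian method \cite{LST,Seldin}. The
complex Gaussian identities are classical \cite{Bargmann}, and free samples are
handled by planting, as for random constraint satisfaction problems \cite{ACO}.

Section 2 introduces the hard targets and the smoothing. Section 3 proves the lower
bound, and Section 4 concludes. The lemmas are proved in Appendix B.

\section{Non-smooth isotropic targets and complex Gaussian smoothing}

We write $\|\cdot\|$ for the Euclidean norm, $\hat x=x/\|x\|$, and $\ip{\cdot}{\cdot}$
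for the inner product, extended \emph{bilinearly} to $\mathbb{C}^d$. The standard
Gaussian measure is $\gamma$ on $\R^d$ and $\gamma_E$ on a subspace $E$. For
$Z\sim N(0,1)$ put $\tau(s)=\Prob(|Z|>s)$. The letters $c,C$ denote positive
universal constants. Distances between distributions are recalled in Appendix A.
We consider the following conditions on \eqref{eq:target}.

\medskip
\noindent A.1\quad $U$ is convex and even. In particular, the mean and the mode of
$\pi$ are at $0$.

\noindent A.2\quad $U$ is $(L,\alpha)$-weakly smooth: all subgradients satisfy
$\|\nabla U(x)-\nabla U(y)\|\le L\|x-y\|^\alpha$.

\noindent A.3\quad $\pi$ is nearly isotropic: $0.9I\preceq\lambda\Cov(\pi)\preceq1.1I$.

\begin{rem}
Convexity and A.2 are the assumptions of \cite{DDN}. Evenness and A.3 shrink the
class of targets, so they strengthen a lower bound.
\end{rem}

Throughout, $d$ is large and $t$ is an integer with $\log d\le t\le d^{1/100}$.
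Terms $o(1)$ tend to zero as $d\to\infty$, uniformly in $t$ and in the algorithm. Set
\begin{equation}\label{eq:par}
k=\frac{d}{t^5},\qquad n=\Big\lceil\frac{k}{\tau(t)}\Big\rceil,\qquad
\mu^2=\frac{t^7}{d},\qquad B=\frac{d}{t^{40}},\qquad\theta=\frac{3600\,t^{13}}{d}.
\end{equation}
Then $e^{t^2/2}\le n\le Cdte^{t^2/2}\le e^{t^2}$ and $B\ge t^{60}$. Let
$A=(a_1,\dots,a_n)$ consist of independent vectors with law $\gamma$, and define
\begin{gather*}
h(x)=\max_{i\le n}|\ip{a_i}{x}|,\qquad
K_A=\{x:\|x\|\le\sqrt d,\ h(x)\le t\sqrt d\},\\
U_A(x)=\sqrt d\,\big(h(x)-t\sqrt d\big)_+ .
\end{gather*}
The target $\pi_A$ is either the uniform distribution on $K_A$, or
\eqref{eq:target} with $U=U_A$ and $\lambda=1$. Every lemma applies to both choices.
In both, one evaluation of $h$ at a unit vector answers one query.

\begin{lem}\label{lem:geo}
With probability $1-o(1)$, $A$ is \emph{good} in the following sense.

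(i) $\max_i\|a_i\|\le2\sqrt d$, and $h(v)\ge0.995t$ for every unit vector $v$.

(ii) $0.99I\preceq\Cov(\pi_A)\preceq1.01I$.

(iii) $\pi_A\big(h(\hat x)>t+1/t\big)\le e^{-3t}$, and
$\pi_A\big(|\ip{\hat x}{v}|>1/t\big)\le e^{-3t}$ for every unit vector $v$.
\end{lem}
\begin{proof}See Appendix B.1.\end{proof}

Next we describe what a sampler can know about one vector $a_i$. A \emph{cell}
consists of a subspace $E$, a point $y\in E$ and a closed set $S\subset\R^d$ such that
$w=\gamma_{E^\perp}\{g:y+g\in S\}>0$. We identify the cell with the law $\nu$ of $y+g$,
where $g\sim\gamma_{E^\perp}$ is conditioned on $y+g\in S$. Its \emph{information} is
\[
b(\nu)=\frac{\dim E}{2}\log(2\pi)+\frac{\|y\|^2}{2}+\log\frac1w .
\]
For a unit vector $u$, let $V_\nu(u)=\nu\{a:\ip{a}{u}>t+1/t\}$. We track this
probability of violation with an entire function that is concentrated near
$t_1=t+2/t$:
\[
\psi(s)=\left(\frac{\sin(10t(s-t_1))}{10t(s-t_1)}\right)^{2t^2},\qquad
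\Psi_\nu(z)=\operatorname{Re}\int\psi(\ip{a}{z})\,\nu(\mathrm{d}a),\quad z\in\mathbb{C}^d .
\]
Let $\xi$ be a standard complex Gaussian vector, so that its real and imaginary
parts are independent with law $N(0,I/2)$. The perturbation $\mu\xi$ has length about
$t^{7/2}$. The next lemma shows that it is nevertheless harmless for cells with little
information.

\begin{lem}\label{lem:smooth}
Let $\nu$ be a cell, $u\in\R^d$ a unit vector, and $z=u+\mu\xi$.

(i) $\E_\xi\Psi_\nu(z)=\Psi_\nu(u)$ and
$\E_\xi|\Psi_\nu(z)|\le\int e^{\theta\|a\|^2/2}\,\nu(\mathrm{d}a)$.

(ii) If $b(\nu)\le3B$, then
\[
\E_\xi|\Psi_\nu(z)|\le2V_\nu(u)+3e^{-2t^2},\qquad
\E_\xi\big[|\Psi_\nu(z)|\,\one\{|\Psi_\nu(z)|>2\}\big]\le e^{-t^3}.
\]
\end{lem}
\begin{proof}See Appendix B.2.\end{proof}

\section{Black-box lower bound for convex bodies and regularized potentials}

Algorithms are randomized and adaptive, and may do unlimited computation with real
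numbers. For a given class of targets we consider two kinds.

A \emph{warm-start sampler} receives one point drawn from an unspecified law
$\pi_0\le3\pi$. For every such $\pi_0$, its output must be within total variation
distance $1/10$ of $\pi$.

A \emph{prepared sampler with budget $P$} first receives $P$ independent exact samples
from $\pi$ and makes up to $P$ queries, all free of charge. Let $D$ collect the
samples, random bits and answers of this stage. The sampler then makes further
queries and returns $X$. We require the law of $(D,X)$ to be within total variation
distance $1/2$ of $\mathrm{law}(D)\otimes\pi$, so that $X$ is a fresh sample.

The \emph{cost} of a sampler is its worst-case expected number of charged queries.
We first show that preparation reveals almost nothing about most of the $a_i$.

\begin{lem}\label{lem:prep}
Run a preparation stage with $P\le e^t$ on $\pi_A$. Let $v_j$, $j\le2P$, be the
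directions of its samples and queries. After changing the law of $(A,D)$ by $o(1)$ in
total variation, there is a $\sigma$-field $\mathcal F_0\supset\sigma(D)$ such that,
outside an $\mathcal F_0$-event of probability $o(1)$, the following holds given
$\mathcal F_0$. At most $P$ of the $a_i$ are known. The other $n'\ge n/2$ vectors are
independent, with common law $\nu_0$ equal to $\gamma$ conditioned on
\[
S_0=\{a:|\ip{a}{v_j}|\le s_j\text{ for all }j\},\qquad\text{where all }s_j\ge0.995t .
\]
\end{lem}
\begin{proof}See Appendix B.3.\end{proof}

In the next two lemmas we condition on such an $\mathcal F_0$. Note that
$\gamma(S_0)\ge1-2e^t\tau(0.995t)\ge1/2$, so $\nu_0$ is a cell with $b(\nu_0)\le\log2$.

We now give the algorithm more information than it asks for. A \emph{probe} $(i,v,s)$
reports whether $|\ip{a_i}{v}|\le s$. If not, it also reports the value $\ip{a_i}{v}$.
To evaluate $h(v)$, we probe the $n'$ unknown vectors in a fresh uniformly random
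order. Each time, $s$ is the largest absolute value reported so far in this
evaluation, starting from $s=0$. The reports and the known vectors determine $h(v)$.

\begin{lem}\label{lem:probe}
Suppose that $h$ is evaluated at most $Q=d^2/t^{55}$ times in this way.

(i) After every probe, the unknown vectors are conditionally independent and the
conditional law of each is a cell. A probe changes only the cell of its own index.

(ii) Call an index \emph{heavy} once the information of its cell has exceeded $B$.
With probability $1-o(1)$, at most $d/t^7$ indices become heavy.

(iii) If a probe turns a cell $\nu$ with $b(\nu)\le B$ into $\nu'$, then $b(\nu')>3B$
has conditional probability at most $4e^{-B/2}$.
\end{lem}
\begin{proof}See Appendix B.4.\end{proof}

Call a unit vector $u$ a \emph{new solution} if $h(u)\le t+1/t$ and
$|\ip{u}{v_j}|\le0.99$ for all $j$. For such a direction, the sum of $\Psi_\nu(u)$ over
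the cells starts at order $d/t^6$ and must be driven down. Heavy indices account for
only $d/t^7$ of this. After smoothing, the freedom to choose $u$ accounts for only
$\mu^{-2}=d/t^7$. This gives the key lemma.

\begin{lem}\label{lem:search}
An algorithm that evaluates $h$ at most $d^2/t^{55}$ times outputs a new solution with
probability $o(1)$.
\end{lem}
\begin{proof}See Appendix B.5.\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
In each case below, assume that $m$ exceeds a universal constant, and let $t$ be any
integer with $\log m\le t\le m^{1/100}$.

(i) Let $m=d$. Consider uniform distributions on origin-symmetric convex bodies that
contain the unit ball, lie in the ball of radius $\sqrt d$, and have covariance between
$0.9I$ and $1.1I$. With membership queries, every warm-start sampler and every prepared
sampler with budget $P\le e^t$ has cost greater than $m^2/t^{60}$.

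(ii) Let $m=\min\{d,\lfloor L/(4\sqrt\lambda)\rfloor\}$. The same conclusions hold for
targets \eqref{eq:target} satisfying A.1--A.3 with $\alpha=0$, when queries return exact
values of $U$. They hold even if $U$ is required to be $L$-Lipschitz.

(iii) Let $\alpha\in(0,1]$, $\delta\in(0,1/100]$ and
$m=\min\{d,\lfloor\lambda^{-1/2}(L\delta^\alpha/4)^{1/(1+\alpha)}\rfloor\}$. For targets
satisfying A.1--A.3, when queries may return any value within $\delta$ of $U$, every
warm-start sampler has cost greater than $m^2/t^{60}$.
\end{thm}

\begin{proof}
We first treat (i), together with (ii) for $m=d$ and $\lambda=1$. If $A$ is good, then
$K_A$ contains the unit ball and $U_A$ is $2d$-Lipschitz, so $\pi_A$ belongs to the
class. Suppose that a sampler has cost at most $d^2/t^{60}$. Run it on $\pi_A$ for
random $A$, and stop it after $d^2/t^{55}$ charged queries. For good $A$, it is stopped
with probability at most $t^{-5}$. By Lemmas \ref{lem:prep} and \ref{lem:search}, the
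direction of its output is a new solution with probability $o(1)$. We reach a
contradiction by bounding this probability from below for each good $A$.

\emph{Prepared samplers.} Let $X'\sim\pi_A$ be independent of $D$. By
Lemma \ref{lem:geo}(iii), $\hat X'$ is a new solution with probability at least
$1-(1+2e^t)e^{-3t}$. Hence $\hat X$ is a new solution with probability at least
$1/2-o(1)$.

\emph{Warm-start samplers.} We use only that starts bounded by $2.5\pi_A$ lead to error
at most $1/8$. Give the sampler $X_0\sim\pi_A$, which we regard as a preparation with
one sample and no queries. Let $X$ be the output. Choose $q$ with $\tau(q)=1/2$, draw
$g\sim\gamma$ independently, and put
\[
H_g=\{x:|\ip{g}{\hat x}|\ge q\}.
\]
Then $\E\pi_A(H_g)=1/2$. By Lemma \ref{lem:geo}(iii), the directions of two independent
samples have inner product at most $1/t$ in absolute value with probability $1-o(1)$.
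So $\E\pi_A(H_g)^2=1/4+o(1)$, and $\pi_A(H_g)\to1/2$ in probability. Given $g$ and the
event $X_0\in H_g$, the law of $X_0$ is at most $\pi_A/\pi_A(H_g)$. The guarantee of the
sampler and Lemma \ref{lem:geo}(iii) therefore give
\begin{equation}\label{eq:cross}
\Prob\big(X_0\in H_g,\ X\notin H_g,\ h(\hat X)\le t+1/t\big)
\ge\frac12\Big(\frac12-\frac18\Big)-o(1)=\frac3{16}-o(1).
\end{equation}
On the other hand, $g$ is independent of $(X_0,X)$. Fix a pair with
$r=|\ip{\hat X_0}{\hat X}|>0.99$. As $H_g$ is symmetric, we may assume that the inner
product is positive. The variables $Z_\pm=\ip{g}{\hat X_0\pm\hat X}/2$ are independent
centered Gaussians with variances $(1\pm r)/2$. If $X_0\in H_g$ and $X\notin H_g$, then
$\big||Z_+|-q\big|\le|Z_-|$. This has probability at most
\[
\frac{4\,\E|Z_-|}{\sqrt{\pi(1+r)}}=\frac4\pi\sqrt{\frac{1-r}{1+r}}<0.1 .
\]
Comparing with \eqref{eq:cross}, $\hat X$ is a new solution with probability at least
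$0.08$.

\emph{General parameters in (ii).} Construct $U_A$ in dimension $m$, and take
$U(x)=U_A(\sqrt\lambda\,(x_1,\dots,x_m))$. This function is $L/2$-Lipschitz, so A.2 holds
with $\alpha=0$. The target is a rescaled product of $\pi_A$ and a known Gaussian. By
appending Gaussian coordinates to the inputs and discarding them from the output, a
sampler for this target becomes a sampler for $\pi_A$ with the same cost.

\emph{Part (iii).} By the same rescaling and padding, we may work in dimension $m$ with
$\lambda=1$ and $L\ge4m^{1+\alpha}\delta^{-\alpha}$. Let $U$ be the Moreau envelope of
$U_A$ with parameter $\eta=\delta/(2m^2)$. It is convex and even, and
$U_A-\delta\le U\le U_A$. Moreover,
\[
\|\nabla U(x)-\nabla U(y)\|\le\min\{4m,\|x-y\|/\eta\}
\le4m^{1+\alpha}\delta^{-\alpha}\|x-y\|^\alpha .
\]
Its target satisfies $e^{-\delta}\pi_A\le\pi\le e^\delta\pi_A$, so A.3 holds. Values of
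$U_A$ are admissible answers for $U$. A start bounded by $2.5\pi_A$ is bounded by $3\pi$,
and an output within $1/10$ of $\pi$ is within $1/8$ of $\pi_A$. The warm-start argument
above now applies.
\end{proof}

\begin{rem}
Taking $t=\lceil\log m\rceil$ gives $\widetilde\Omega(m^2)$ for warm starts. Taking
$t=\lceil\log^2m\rceil$ gives $\widetilde\Omega(m^2)$ after any preparation polynomial in
$m$. Parts (i) and (ii) match known algorithms. For a body containing the unit ball,
In-and-Out reaches constant total variation error from a constant-warm start with
$\widetilde O(d^2\|\Cov\|)$ expected membership queries \cite{KVZ}. So the warm-start
complexity in (i) is $\widetilde\Theta(d^2)$. For $L$-Lipschitz $U$ with known mode,
\cite[Theorem 2.3]{GLL} reaches constant error with $L^2/\lambda$ expected values, up to
logarithmic factors, and needs no warm start, rounding or preparation. By (ii), for
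$L^2/\lambda\le d^2$ these resources save at most logarithmic factors in the worst case.
\end{rem}

\section{Conclusion}

We have shown that the quadratic cost of black-box sampling survives rounding, warm
starts and polynomial preparation. This determines, up to logarithmic factors, the
warm-start complexity for nearly isotropic convex bodies, and the cost per sample for
regularized Lipschitz potentials with $L^2/\lambda\le d^2$. We made no attempt to optimize
the powers of $t$.

Two questions remain. For $\alpha>0$ our bound needs inexact values and does not match
the upper bound of \cite{CCDR}. Also, we charge for samples one at a time, and we do not
rule out savings when a large batch is produced jointly.

\appendix

\section{Distance measures}

The total variation distance between probability measures $\rho_1,\rho_2$ is
$\sup_H|\rho_1(H)-\rho_2(H)|$. The Kullback--Leibler divergence is
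$\mathrm{KL}(\rho_1\|\rho_2)=\int\log(\mathrm{d}\rho_1/\mathrm{d}\rho_2)\,\mathrm{d}\rho_1$.
If $\log W$ is bounded, Jensen's inequality gives
$\int\log W\,\mathrm{d}\rho_1\le\log\int W\,\mathrm{d}\rho_2+\mathrm{KL}(\rho_1\|\rho_2)$.
The divergence of $u+\mu\xi$ from $\mu\xi$ is $\|u\|^2/\mu^2$. Hence, for all unit $u$,
\begin{equation}\label{eq:dv}
\E_\xi\log W(u+\mu\xi)\le\log\E_\xi W(\mu\xi)+d/t^7 .
\end{equation}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:geo}}
\begin{proof}
(i) The first claim follows from $\Prob(\|a_i\|>2\sqrt d)\le e^{-d/2}$ and $n\le e^{t^2}$.
Since $\tau(s)e^{s^2/2}$ is decreasing, $n\tau(0.996t)\ge ke^{0.003t^2}\ge d^2$. So
$\Prob(h(v)\le0.996t)\le e^{-d^2}$ for each unit $v$. Take a union bound over a $1/d$-net
of the sphere with at most $(3d)^d$ points, and use that $h$ is $2\sqrt d$-Lipschitz.

(ii) We write both targets in one form, using a law $\rho$ on pairs $(x,s)$. For the
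body, $x$ is uniform in the ball of radius $\sqrt d$ and $s=t\sqrt d/\|x\|$. For the
potential, $x\sim\gamma$ and $s=(t+T/d)\sqrt d/\|x\|$, where $T$ is an independent
standard exponential variable. In both cases, $\pi_A$ is the law of $x$ under $\rho$
conditioned on $h(\hat x)\le s$. Under $\rho$, the direction $\hat x$ is uniform and
independent of $(\|x\|,s)$. Put
\[
G=\Big\{|s-t|\le\frac1t,\ \Big|\frac{\|x\|}{\sqrt d}-1\Big|\le\frac1{t^2}\Big\},\qquad
N_A(f)=\int_Gf(x)\one\{h(\hat x)\le s\}\,\mathrm{d}\rho .
\]
The event $G$ holds if $|\|x\|/\sqrt d-1|\le1/(4t^2)$ and, for the potential,
$T\le d/(4t)$. So $\rho(G^c)\le e^{-cd/t^4}$. On $G$ we have $n\tau(s)\le Ck$, and thus
\[
\bar Z:=\E N_A(1)=\int_G(1-\tau(s))^n\,\mathrm{d}\rho\ge e^{-Ck}.
\]
By Cauchy--Schwarz and $k=d/t^5$,
\begin{equation}\label{eq:outside}
\int_{G^c}(1+\|x\|^2)\,\mathrm{d}\rho\le e^{-t^2}\bar Z .
\end{equation}

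Let $u,u'$ be unit vectors with $|\ip{u}{u'}|\le1/4$, and let $s,s'\ge t-1/t$. Let
$\tau_2$ be the $\gamma$-probability that $|\ip{a}{u}|>s$ and $|\ip{a}{u'}|>s'$. On this
event one of $|\ip{a}{u\pm u'}|$ exceeds $2(t-1/t)$, and $\|u\pm u'\|^2\le5/2$. Hence
$\tau_2\le Ce^{-4t^2/5}$ and
\begin{equation}\label{eq:pair}
n\big(\tau_2+\tau(s)\tau(s')\big)\le e^{-t^2/4}.
\end{equation}
It follows that
\begin{align*}
\Prob(h(u)\le s,\ h(u')\le s')&=(1-\tau(s)-\tau(s')+\tau_2)^n\\
&=\big(1+O(e^{-t^2/4})\big)(1-\tau(s))^n(1-\tau(s'))^n .
\end{align*}
Two independent uniform directions violate $|\ip{u}{u'}|\le1/4$ with probability at most
$2e^{-d/32}\le e^{-t^2}\bar Z^2$. Therefore
$\operatorname{Var}N_A(f)\le Ce^{-t^2/4}\bar Z^2$ whenever $|f|\le1$ on $G$. By Chebyshev's
inequality and $d\le e^t$, with probability $1-o(1)$,
\begin{equation}\label{eq:conc}
|N_A(f)-\E N_A(f)|\le e^{-t^2/10}\bar Z
\quad\text{for }f=1\text{ and all }f=x_jx_l/(2d).
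\end{equation}
By rotation invariance, $\E N_A(xx^{\mathsf T})=(1+O(t^{-2}))\bar Z\,I$. Since $\pi_A$ is
centered, \eqref{eq:outside} and \eqref{eq:conc} give $\|\Cov(\pi_A)-I\|=o(1)$.

(iii) Assume \eqref{eq:conc}, so that $N_A(1)\ge\bar Z/2$. The first probability is at most
$\rho(G^c)/N_A(1)\le2e^{-t^2}$. By concentration on the sphere, the second is at most
$2e^{-d/(2t^2)}/N_A(1)\le4e^{Ck-d/(2t^2)}$. Both are below $e^{-3t}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:smooth}}
\begin{proof}
\emph{The test function.} Let $\omega$ be a sum of $2t^2$ independent uniform variables on
$[-10t,10t]$. Then $\psi(s)=\E e^{\ii\omega(s-t_1)}$ and $|\omega|\le20t^3$, so
$|\psi^{(j)}|\le(20t^3)^j$ on $\R$. Put $\Omega=60t^3$, so that $\theta=\mu^2\Omega^2$. Let
$\chi(s)=1$ for $s>t+1/t$, and $\chi(s)=e^{-2t^2}$ otherwise. We claim that
\begin{equation}\label{eq:der}
|\psi^{(j)}(s)|\le\Omega^j\chi(s)\qquad(j\ge0,\ s\in\R).
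\end{equation}
The previous bound gives this when $s>t+1/t$ or $j>2t^2$. In the remaining case, let $s'$
lie in the complex disc of radius $1/(10t)$ around $s$. Then $\zeta=10t(s'-t_1)$ has
$|\zeta|\ge9$ and $|\sin\zeta|\le\cosh1\le2$. So $|\psi|\le e^{-2t^2}$ on the disc. Cauchy's
estimate gives $|\psi^{(j)}(s)|\le j!\,(10t)^je^{-2t^2}\le\Omega^je^{-2t^2}$.

\emph{Moments.} Let $\Gamma=\int\psi(\ip{a}{z})\,\nu(\mathrm{d}a)$, so that
$\Psi_\nu(z)=\operatorname{Re}\Gamma$. For $p,p'\in\mathbb{C}^d$,
\[
\E_\xi\exp\big(\ip{p}{\xi}+\ip{p'}{\bar\xi}\big)=\exp\ip{p}{p'} .
\]
Taking $p'=0$ gives $\E_\xi\Gamma=\Psi_\nu(u)$. Now let $\ell\le t^3$. For $l\le\ell$ take
independent copies $a_l,a_l'\sim\nu$ and $\omega_l,\omega_l'$ of $\omega$, and write
$s_l=\ip{a_l}{u}$, $s_l'=\ip{a_l'}{u}$. Applying the identity with
$p=\ii\mu\sum\omega_la_l$ and $p'=-\ii\mu\sum\omega_l'a_l'$ gives
\begin{equation}\label{eq:wick}
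\E_\xi|\Gamma|^{2\ell}=\E\Big[\prod_le^{\ii\omega_l(s_l-t_1)-\ii\omega_l'(s_l'-t_1)}
\exp\Big(\mu^2\sum_{l,l'}\omega_l\omega_{l'}'\ip{a_l}{a_{l'}'}\Big)\Big].
\end{equation}
Fubini's theorem applies because the $\xi$-integral of the absolute value is at most
$\exp\big(\frac{\theta\ell}2\sum_l(\|a_l\|^2+\|a_l'\|^2)\big)$, and $\theta\ell<1$. The same
formula for a point mass and $\ell=1$ gives
$\E_\xi|\psi(\ip{a}{z})|^2\le e^{\theta\|a\|^2}$. This proves (i).

\emph{Overlaps.} Formula \eqref{eq:wick} contains inner products of independent vectors,
but no squared norms. Let $b(\nu)\le3B$, let $R=|\ip{a}{a'}|$ for independent
$a,a'\sim\nu$, and put $\theta_0=t^{-20}$, so that $\theta_0^2d=B$. For independent
$g,g'\sim\gamma_{E^\perp}$ we have
$\E e^{\theta_0|\ip{g}{g'}|}\le2(1-\theta_0^2)^{-d/2}\le2e^B$. Hence
\begin{equation}\label{eq:overlap}
\E e^{\theta_0R}\le2e^B\,e^{\theta_0\|y\|^2}w^{-2}\le2e^{B+2b(\nu)}\le e^{8B}.
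\end{equation}

Take $\ell=t^3$. Then $\theta\ell^2=3600t^{19}/d\le\theta_0$. By \eqref{eq:wick}, convexity of
the exponential, and Jensen's inequality applied to \eqref{eq:overlap},
\[
\E_\xi|\Gamma|^{2\ell}\le\E e^{\theta\ell^2R}\le e^{8B\theta\ell^2/\theta_0}=e^{28800/t}\le2 .
\]
So $\E_\xi[|\Gamma|\one\{|\Gamma|>2\}]\le4^{1-\ell}\le e^{-t^3}$.

Finally take $\ell=1$ in \eqref{eq:wick}, expand the exponential, and use \eqref{eq:der}:
\[
\E_\xi|\Gamma|^2=\E\sum_{j\ge0}\frac{(\mu^2\ip{a}{a'})^j}{j!}\psi^{(j)}(s)\psi^{(j)}(s')
\le\E\big[\chi(s)\chi(s')e^{\theta R}\big].
\]
The part with $R\le1/\theta$ is at most $e\,(V_\nu(u)+e^{-2t^2})^2$. By \eqref{eq:overlap},
the rest is at most $e^{1-\theta_0/\theta+8B}\le e^{-B}$, since
$\theta_0/\theta=Bt^7/3600$. Taking square roots completes (ii).
\end{proof}

\subsection{Proof of Lemma \ref{lem:prep}}
\begin{proof}
We use the notation of B.1. Draw each free sample $x_j$ together with its level $s_j$,
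and disclose the levels. With respect to $\gamma^{\otimes n}\otimes\rho^{\otimes P}$, the
true law of $A$ and the pairs has density
\[
Z_A^{-P}\prod_j\one\{h(\hat x_j)\le s_j\},\qquad Z_A=\rho(h(\hat x)\le s)\ge N_A(1).
\]
Let $J$ be the event that all pairs lie in $G$ and $|\ip{\hat x_j}{\hat x_l}|\le1/4$ for
$j\ne l$. Let $M$ be the finite measure with density
$\bar Z^{-P}\one_J\prod_j\one\{h(\hat x_j)\le s_j\}$.

By \eqref{eq:outside} and Lemma \ref{lem:geo}(iii), the events $J$ and \eqref{eq:conc} both
hold with true probability $1-o(1)$. There the true density is at most
$(1-e^{-t^2/10})^{-P}=1+o(1)$ times the density of $M$.

To bound the mass of $M$, put $S=\{a:|\ip{a}{\hat x_j}|\le s_j\text{ for all }j\}$. On $J$,
Bonferroni's inequality, \eqref{eq:pair} and $1-\tau\ge e^{-\tau-\tau^2}$ give
\[
\gamma(S)^n\le\exp\Big(-n\sum_j\tau(s_j)+P^2e^{-t^2/4}\Big)
\le(1+o(1))\prod_j(1-\tau(s_j))^n .
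\]
Integrating over the pairs shows that $M$ has mass at most $1+o(1)$. So the normalization
of $M$ is within $o(1)$ of the true law, and we use it from now on. Under it, given the
pairs, the $a_i$ are independent with law $\gamma$ conditioned on $S$. Also
$s_j\ge t-1/t\ge0.995t$.

Answer a free query in direction $v$ by disclosing an index that attains $h(v)$, together
with its whole vector. Ties involving an undisclosed vector have probability zero. So the
undisclosed vectors remain independent and identically distributed, and each acquires the
constraint $|\ip{a}{v}|\le h(v)$. By Lemma \ref{lem:geo}(i), all these levels are at least
$0.995t$ with probability $1-o(1)$. Let $\mathcal F_0$ be generated by $D$ and everything
disclosed.
\end{proof}

\subsection{Proof of Lemma \ref{lem:probe}}
\begin{proof}
(i) A probe is determined by the past and by independent randomness, and it observes a
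function of one vector. So conditional independence is preserved by induction. Let the
probed vector have cell $\nu$, given by $(E,y,S)$. If $v\in E$, the outcome is already
known and we keep the cell. Otherwise, let $e$ be the unit vector along the projection of
$v$ on $E^\perp$. Observing $\ip{a}{v}$ is equivalent to observing $Y=\ip{a}{e}$. With
$\varphi$ the standard normal density, $Y$ has density
\[
f(r)=\frac{\varphi(r)}{w}\,\gamma_{(E+\R e)^\perp}\{g:y+re+g\in S\}\le e^{b(\nu)}\varphi(r).
\]
Let $p$ be the conditional probability that a value is reported. If none is reported, $S$
is intersected with a slab and $b$ increases by $-\log(1-p)$. If a value is reported, the
new cell is $(E+\R e,\,y+Ye,\,S)$ and $b$ changes by $-\log f(Y)$.

(ii) A value is reported only at a strict record. In a random order, the $j$th probe is a
strict record with probability at most $1/j$. So the expected number of reported values is
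at most $Q(1+\log n)\le2t^2Q$. Since $-(1-p)\log(1-p)\le p$, the same bound holds for the
expected total increase of information at probes that report no value. By Markov's
inequality, both quantities are at most $t^3Q$ with probability at least $1-4/t$.

At any probe, $\Prob(f(Y)<e^{-3t^2},\ |Y|\le2\sqrt d)\le4\sqrt d\,e^{-3t^2}$. There are at
most $Qn\le e^{2t^2}$ probes. Since $\nu_0\le2\gamma$, all unknown vectors have norm at most
$2\sqrt d$ with probability $1-o(1)$. So with probability $1-o(1)$, no reported value raises
the information by more than $3t^2$. The sum of all increases is then at most $4t^5Q$. Each
heavy index uses at least $B/2$ of this sum. Hence at most $8t^5Q/B=8d/t^{10}$ indices
become heavy.

(iii) By the formulas in (i),
$\E e^{(b(\nu')-b(\nu))/2}\le1+\int\sqrt f\le1+3e^{B/2}$. If $b(\nu')>3B$, then
$e^{(b(\nu')-b(\nu))/2}>e^B$. Markov's inequality gives the claim.
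\end{proof}

\subsection{Proof of Lemma \ref{lem:search}}
\begin{proof}
\emph{A martingale for each point.} Let $F_\nu(z)$ be $\Psi_\nu(z)/4$ clipped to
$[-1/2,1/2]$. The clipping error satisfies
\[
\varepsilon_\nu(z):=|F_\nu(z)-\Psi_\nu(z)/4|\le|\Psi_\nu(z)|\,\one\{|\Psi_\nu(z)|>2\}.
\]
Call a probe \emph{counted} if its index is not heavy before the probe. For a counted probe
that turns $\nu$ into $\nu'$, let $\E'$ denote the average over its outcome given the past.
Define
\[
W(z)=\prod_{\text{counted probes}}\frac{1-F_{\nu'}(z)}{1-\E'F_{\nu'}(z)} .
\]
The number of factors is bounded, and each has conditional mean one. So $\E W(z)=1$ for
every fixed $z$. By Markov's inequality, $\E_\xi W(\mu\xi)\le t$ with probability at least
$1-1/t$. Fix a history for which this and the conclusion of Lemma \ref{lem:probe}(ii) both
hold. By \eqref{eq:dv},
\begin{equation}\label{eq:upper}
\E_\xi\log W(u+\mu\xi)\le\log t+d/t^7\qquad\text{for all unit vectors }u .
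\end{equation}
We now bound the left side from below. Fix $u$ and evaluate all functions at $z=u+\mu\xi$.

\emph{Telescoping.} By the tower property, $\E'\Psi_{\nu'}=\Psi_\nu$. Hence
$|F_\nu-\E'F_{\nu'}|\le\varepsilon_\nu+\E'\varepsilon_{\nu'}$. Let $\nu_i^*$ be the cell of
index $i$ after its last counted probe. The logarithm is $2$-Lipschitz on $[1/2,3/2]$, so
\begin{equation}\label{eq:tel}
\log W\ge\sum_i\log(1-F_{\nu_i^*})-n'\log(1-F_{\nu_0})
-2\sum_{\text{counted}}(\varepsilon_\nu+\E'\varepsilon_{\nu'}).
\end{equation}

\emph{The errors.} At a counted probe $b(\nu)\le B$, so $\E_\xi\varepsilon_\nu\le e^{-t^3}$ by
Lemma \ref{lem:smooth}(ii). For $\nu'$ we use Lemma \ref{lem:smooth}(ii) when $b(\nu')\le3B$,
and Lemma \ref{lem:smooth}(i) otherwise. With Lemma \ref{lem:probe}(iii) and Cauchy--Schwarz,
\[
\E_\xi\E'\varepsilon_{\nu'}\le e^{-t^3}
+2e^{-B/4}\Big(\int e^{\theta\|a\|^2}\,\mathrm{d}\nu\Big)^{1/2}.
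\]
We have $\int e^{\|a\|^2/4}\,\mathrm{d}\nu\le e^{b(\nu)}2^{d/2}\le e^d$. By Jensen's inequality,
$\int e^{\theta\|a\|^2}\,\mathrm{d}\nu\le e^{4\theta d}=e^{14400t^{13}}$. Since $B\ge t^{60}$, we
get $\E_\xi\E'\varepsilon_{\nu'}\le2e^{-t^3}$. There are at most $e^{2t^2}$ probes, so the last
sum in \eqref{eq:tel} has $\xi$-mean $o(1)$, uniformly in $u$.

\emph{The main terms.} For $|F|\le1/2$ we have $-\log(1-F)\ge F$ and $\log(1-F)\ge-2|F|$.
By Lemma \ref{lem:smooth},
\[
-\E_\xi\log(1-F_{\nu_0})\ge\Psi_{\nu_0}(u)/4-e^{-t^3}.
\]
A heavy index contributes at least $-1$ to the first sum in \eqref{eq:tel}. For any other
index, $\nu_i^*$ is its final cell $\nu_i$, and Lemma \ref{lem:smooth}(ii) gives
\[
\E_\xi\log(1-F_{\nu_i})\ge-\tfrac12\E_\xi|\Psi_{\nu_i}|\ge-V_{\nu_i}(u)-2e^{-2t^2}.
\]
Combining these bounds with \eqref{eq:upper} and $n\le e^{t^2}$, we obtain for all unit $u$
\begin{equation}\label{eq:key}
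\sum_iV_{\nu_i}(u)\ge\frac{n'}4\Psi_{\nu_0}(u)-\frac{2d}{t^7}-\log t-1 .
\end{equation}

\emph{The initial value.} Suppose that $|\ip{u}{v_j}|\le0.99$ for all $j$, and let
$a\sim\gamma$. The event $|\ip{a}{u}-t_1|\le1/(10t^2)$ has probability at least
$ct^{-2}e^{-t^2/2}\ge c\,\tau(t)/t$. On it,
$\psi(\ip{a}{u})\ge(1-\frac1{6t^2})^{2t^2}\ge2/3$. Given any such value of $\ip{a}{u}$, each
$\ip{a}{v_j}$ is Gaussian with variance at most $1$ and mean at most $0.991t$ in absolute
value. So $a\notin S_0$ has conditional probability at most $2e^t\tau(0.004t)\le1/2$. Since
$\psi\ge0$ on $\R$, it follows that
\[
n'\Psi_{\nu_0}(u)\ge c\,n\tau(t)/t\ge c\,d/t^6 .
\]
By \eqref{eq:key}, $\sum_iV_{\nu_i}(u)\ge c\,d/t^6$ for every such $u$.

This applies to the output of the algorithm whenever it satisfies the condition on the
$v_j$, because the output is determined by the history and the algorithm's random bits.
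Given these, the unknown vectors are independent with laws $\nu_i$. So the conditional
probability that $h(u)\le t+1/t$ is at most
$\prod_i(1-V_{\nu_i}(u))\le e^{-cd/t^6}$. The excluded histories have probability $o(1)$,
which proves the lemma.
\end{proof}

\end{document}
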